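# The Asymptotic Price of Not Choosing a Level of Robustness in Multi-Period Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust model requires a distance between distributions and a level of robustness. We determine how much is lost by choosing neither when the decision is repeated. We study a multi-product newsvendor over $T$ periods. The nominal demand vectors are i.i.d. with a continuous positive density on a box, and the ambiguity concerns the law of the whole demand path. We construct one policy, depending only on elapsed time and a running average of its own cost, and compare it with the best policy tailored to each ambiguity set. Over all variation distance balls, its regret is bounded uniformly in $T$. Over all Kullback–Leibler balls, its regret is $\frac12\beta^*\log T+o(\log T)$. Over all law-invariant ambiguity sets, its regret is $\beta^*\log T+o(\log T)$. Here $\beta^*$ is an explicit single-period quantity, and no policy improves either logarithmic coefficient. For independent products, $\beta^*$ is at most the largest single-product value. The results extend to repeated convex stochastic programs under smoothness and nondegeneracy assumptions.

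## 1 Introduction

A newsvendor who doubts a demand forecast can minimize the worst-case expected cost over an ambiguity set around it. The size of that set, the *level of robustness*, is difficult to choose. A small set leaves the newsvendor exposed to unfavorable demand, and a large one wastes money when the forecast is right.

Rahimian, Bayraksan and Homem-de-Mello [20] analyze this choice for one product, one period and the variation distance. They show that the optimal order moves monotonically from the risk-neutral quantity to the robust quantity, and they propose balancing a *nominal regret* against a *worst-case regret*. Unless the two quantities coincide, no order makes both regrets vanish. Repeating any order for $T$ periods then loses an amount proportional to $T$ at some level of robustness.

We show that adaptive ordering removes almost all of this conflict. A single policy is nearly optimal at every level and for every $\phi$-divergence at once, and we find the leading term of the unavoidable loss.

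### 1.1 The Setting

The decision maker orders in each of $T$ periods, observes past demands, and minimizes the worst-case expectation of total cost. Demands are i.i.d. under the nominal law. The other laws in the ambiguity set may be dependent and nonstationary.

The *regret* of a policy for an ambiguity set is its excess over the optimal value for that set. The *price* of a family of ambiguity sets is the smallest regret that one policy can guarantee throughout the family.

### 1.2 Contributions and Summary of Main Results

Our results hold under Assumptions (A1)–(A3) of Section 2.2. These cover every multi-product newsvendor with positive overage and underage costs and a continuous positive joint density on a box. The same policy attains all three upper bounds below, and it does not use the horizon.

- (i) *Variation distance.* The price is bounded in $T$. In particular, the nominal and worst-case regrets are both bounded (Theorem 1).
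- (ii) *Kullback–Leibler divergence.* The price is $\frac12\beta^*\log T+o(\log T)$, with $\beta^*$ defined in (3) (Theorem 2).
- (iii) *All law-invariant ambiguity sets.* The price is $\beta^*\log T+o(\log T)$ (Theorem 3). Up to this cash amount, every risk-averse expected-utility maximizer weakly prefers our policy to every other policy.

For the newsvendor, $\beta^*>0$ whenever the risk-neutral and robust orders differ. The results also hold with inventory carry-over if demands are bounded away from zero (Corollary 1).

### 1.3 Literature Review

The model in [20] builds on the risk representation of Jiang and Guan [15]. That paper names multiple periods, multiple products and other divergences as directions for research. Multi-period robust and risk-averse models are usually solved for a specified ambiguity set or risk level [1, 2, 12]. Gotoh, Kim and Lim [10] calibrate the level from data.

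The closest work to ours is by Merhav [19]. He relates the minimization of an exponential moment to a saddle point with an exponentially tilted law. For finite alphabets, he also gives conditions under which one strategy attains the optimal exponential rate for every risk parameter. In our terms this is an $o(T)$ guarantee.

Online convex optimization gives $O(\sqrt T)$ regret against constant orders on every path [22], and hence an $O(\sqrt T)$ bound in (ii). Its logarithmic pathwise bounds [13] require curvature that newsvendor costs lack. Constant regret against one designated benchmark is studied in [7, 16]. The idea of risking only past gains to protect a worst-case guarantee appears in [4, 9]. Chen, Epstein and Zhang [5] study approximately optimal long-horizon choice among gambles for a given risk attitude.

To our knowledge, the uniform bound in (i) and the rates and constants in (ii) and (iii) are new. Our benchmarks are fully adaptive, which accounts for half of the constant in (iii).

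We borrow several techniques:

- Our policy resembles the prequential plug-in code of Grünwald and de Rooij [11], including its fictitious initial observations. A ratio of variances also governs their logarithmic coefficient.
- The thresholding in our policy is that of Hodges' estimator [18].
- One of our adversaries re-solves a static problem as a budget is depleted, as in revenue management [14].
- The static tail estimates are of Bahadur–Rao type [3]. The use of feedback to improve the tail of a random walk is known in coding theory [21].

### 1.4 Organization

Section 2 gives the model and assumptions. Section 3 defines the policy and states the results. Section 4 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $h(x,\xi)$ be the cost of a decision $x\in\mathbb X$ under demand $\xi\in\Omega$. Let $P_0$ be the nominal law of $\xi$, and put $\mathbb P_0=P_0^{\otimes T}$. A policy $\pi$ selects $q_t\in\mathbb X$ as a measurable function of $\xi_1,\dots,\xi_{t-1}$. Its cumulative cost is $S_t=\sum_{j\le t}h(q_j,\xi_j)$.

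An ambiguity set $\mathcal P$ is a nonempty set of laws on $\Omega^T$ that are absolutely continuous with respect to $\mathbb P_0$. For a family $\mathfrak A$ of such sets, define

$$
f_{\mathcal P}(\pi)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}S_T,\qquad
R_T(\pi;\mathfrak A)=\sup_{\mathcal P\in\mathfrak A}\Big\{f_{\mathcal P}(\pi)-\inf_{\pi'}f_{\mathcal P}(\pi')\Big\}.
$$

The price of the family is $R_T(\mathfrak A)=\inf_\pi R_T(\pi;\mathfrak A)$. Policies in both infima may depend on $T$. We consider three families:

- $\mathfrak V$ consists of the balls $\{\mathbb P:\int|d\mathbb P-d\mathbb P_0|\le\gamma\}$, $0\le\gamma\le2$.
- $\mathfrak K$ consists of the balls $\{\mathbb P:\mathrm{KL}(\mathbb P\|\mathbb P_0)\le r\}$, $0\le r<\infty$.
- $\mathfrak L$ consists of the *law-invariant* sets, for which membership of $\mathbb P$ depends only on the $\mathbb P_0$-distribution of $d\mathbb P/d\mathbb P_0$. It includes every $\phi$-divergence ball.

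### 2.2 Further Assumptions, Conditions, and Examples

For $\theta>0$ let $\psi(x,\theta)=\theta^{-1}\log\mathbb E_{P_0}e^{\theta h(x,\xi)}$, and let $\psi(x,0)=\mathbb E_{P_0}h(x,\xi)$. Let $x_\theta$ minimize $\psi(\cdot,\theta)$, and write

$$
h_\theta=h(x_\theta,\cdot),\quad g_\theta=\nabla_xh(x_\theta,\cdot),\quad \Lambda(\theta)=\theta\psi(x_\theta,\theta),\quad dP_\theta=e^{\theta h_\theta-\Lambda(\theta)}dP_0 .
$$

We use $\mathbb E_\theta$ for expectation under $P_\theta$ or $\mathbb P_\theta=P_\theta^{\otimes T}$. Set

$$
m_\theta=\mathbb E_\theta h_\theta,\quad \sigma_\theta^2=\mathrm{Var}_\theta h_\theta,\quad \chi_\theta=\mathrm{Cov}_\theta(g_\theta,h_\theta),\quad \Sigma_\theta=\mathrm{Cov}_\theta(g_\theta),\quad J_\theta=\nabla_x^2\psi(x_\theta,\theta).
$$

We assume the following.

**(A1)** The sets $\mathbb X$ and $\Omega$ are compact convex subsets of Euclidean spaces with nonempty interiors, and $P_0$ has a density bounded away from zero on $\Omega$. The cost $h$ is Lipschitz and is convex in $x$. At each interior $x$, it is differentiable in $x$ for almost every $\xi$.

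**(A2)** The gradient $\nabla_x\psi$ is continuously differentiable on $\operatorname{int}\mathbb X\times[0,\infty)$. For every $\theta\ge0$, the point $x_\theta$ is interior and $A_\theta:=J_\theta-\theta\Sigma_\theta$ is positive definite.

**(A3)** For some $c_0>0$, we have $\Lambda''(\theta)\ge c_0(1+\theta)^{-2}$ for all $\theta\ge0$.

Under (A1) and (A2), $\mathbb E_\theta g_\theta=0$, so $x_\theta$ also minimizes $\mathbb E_\theta h(x,\xi)$. The implicit function theorem gives

$$
\dot x_\theta=-J_\theta^{-1}\chi_\theta,\qquad \Lambda'(\theta)=m_\theta,\qquad \Lambda''(\theta)=\sigma_\theta^2-\theta\chi_\theta^\top J_\theta^{-1}\chi_\theta. \tag{1}
$$

All these quantities are continuous in $\theta$. Moreover,

$$
\rho_\theta:=\mathrm{KL}(P_\theta\|P_0)=\theta m_\theta-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du. \tag{2}
$$

The constant in our theorems is

$$
\beta^*=\max_{\theta\ge0}\beta(\theta),\qquad\text{where}\quad \beta(\theta)=\frac{\chi_\theta^\top J_\theta^{-1}\chi_\theta}{\Lambda''(\theta)} . \tag{3}
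$$

The maximum exists by Lemma 1. Note that $\sigma_\theta^2/\Lambda''(\theta)=1+\theta\beta(\theta)$.

**Proposition 1.** *Let $\mathbb X=\Omega=\prod_{i=1}^k[\underline\xi_i,\bar\xi_i]$, let $P_0$ have a continuous, strictly positive density on this box, and let*

$$
h(x,\xi)=\sum_{i=1}^k\big[W_i(x_i-\xi_i)_++U_i(\xi_i-x_i)_+-V_i\xi_i\big],\qquad W_i,U_i>0,\quad V_i\in\mathbb R .
$$

*Then (A1)–(A3) hold. If the risk-neutral order $x^{\rm neut}=x_0$ differs from the robust order $x^{\rm rob}=\arg\min_x\max_\xi h(x,\xi)$, then $\beta^*>0$. If the products are independent under $P_0$, then $\beta^*\le\max_i\beta_i^*$, where $\beta_i^*$ is the constant for product $i$ alone.*

All five cost configurations of [20] are included, and they may differ across products.

**Example 1 (Traditional newsvendor).** Take one product with $W=1-Q$, $U=V=Q\in(0,1)$ and uniform demand on $[0,1]$. Then $J_0=1$, $\chi_0=Q^2(1-Q)/2$ and $\sigma_0^2=Q^3(4-3Q)/12$. Hence $\beta^*\ge\beta(0)=3Q(1-Q)^2/(4-3Q)$. ■

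## 3 Characterization of the Price

### 3.1 Preliminaries

Let $M=\min_x\max_\xi h(x,\xi)$. By Lemma 1, $m_\theta$ increases from the risk-neutral value $m_0$ toward $M$. For $m_0\le s<M$, let $\theta(s)$ solve $m_\theta=s$. For $s<m_0$, put $\theta(s)=0$.

Our policy uses the level of robustness whose optimal value matches the average cost incurred so far.

**Definition 1.** *Fix an integer $n_0$. Put $n_t=n_0+t$, $\delta_n=n^{-1/2}(\log n)^{1/4}$ and $s_0=M-n_0^{-3}$. The self-tuning policy $\pi^*$ orders $q_{t+1}=x_{\vartheta_t}$, where*

$$
\vartheta_t=\theta(s_t)\,\mathbf 1\{\theta(s_t)>\delta_{n_t}\},\qquad
s_{t+1}=\min\Big\{\frac{n_ts_t+h(q_{t+1},\xi_{t+1})}{n_t+1},\ M-n_{t+1}^{-3}\Big\}.
$$

Throughout, $n_0$ is any fixed integer above a threshold that depends only on $h$ and $P_0$. Constants and remainder terms may depend on $h$, $P_0$ and $n_0$.

### 3.2 Main Results and Discussion

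**Theorem 1.** *Suppose (A1)–(A3) hold. Under $\pi^*$, $S_T\le TM+2/n_0$ for every $T$ and every demand path. Moreover,*

$$\sup_T R_T(\pi^*;\mathfrak V)<\infty .$$

**Theorem 2.** *Suppose (A1)–(A3) hold. Then*

$$\lim_{T\to\infty}\frac{R_T(\mathfrak K)}{\log T}=\lim_{T\to\infty}\frac{R_T(\pi^*;\mathfrak K)}{\log T}=\frac{\beta^*}{2}.$$

**Theorem 3.** *Suppose (A1)–(A3) hold. Then*

$$\lim_{T\to\infty}\frac{R_T(\mathfrak L)}{\log T}=\lim_{T\to\infty}\frac{R_T(\pi^*;\mathfrak L)}{\log T}=\beta^*.$$

**Corollary 1.** *In the setting of Proposition 1, suppose $\underline\xi_i>0$ for all $i$. Regard $q_t$ as an order-up-to level, and require every policy to satisfy $q_{t+1}\ge q_t-\xi_t$ componentwise. For sufficiently large $n_0$, the policy $\pi^*$ is feasible and Theorems 1–3 remain valid.*

**Remark 1.** Dominance in Conditional Value-at-Risk (CVaR) at every level is equivalent to the increasing convex order [8]. Therefore, for every policy $\pi$ and every nondecreasing convex disutility $u$,

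$$\mathbb E_0\,u\big(S_T^{\pi^*}-R_T(\pi^*;\mathfrak L)\big)\le\mathbb E_0\,u(S_T^\pi).$$

By Theorem 3, no policy has this property with a rebate whose logarithmic coefficient is below $\beta^*$.

**Remark 2.** The factor of two between Theorems 2 and 3 comes from two effects of equal size. Locating the relevant $\theta$ from past costs contributes $\frac12\beta(\theta)\log T$. This is the only loss for a Kullback–Leibler ball, where a constant order is optimal. For the corresponding CVaR, a policy that knows the level gains a further $\frac12\beta(\theta)\log T$ over the constant order by steering its total cost toward a target.

**Remark 3.** Sets that constrain each period's conditional law separately are generally not law-invariant on $\Omega^T$, and Theorems 1 and 3 do not cover them. The upper bound of Theorem 2 does apply to stagewise Kullback–Leibler balls. The stagewise set of radius $\rho_\theta$ contains $\mathbb P_\theta$ and lies in the path ball of radius $T\rho_\theta$, so both have optimal value $Tm_\theta$.

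## 4 Conclusions and Future Research

Under (A1)–(A3), a decision maker with a long horizon gains little from settling on a level of robustness in advance. The gain is bounded for the variation distance and at most logarithmic for any law-invariant ambiguity set, whereas the total cost is of order $T$.

Our proofs use a bounded support, a positive density and interior solutions. Discrete or unbounded demand, binding capacities, lead times and stagewise variation distance are not covered, and their prices may have different orders.

## A Appendix

### A.1 Notation and Preliminary Results

Subtracting a constant from $h$ changes no regret, so we take $M=0$. The positive constants $c,C$ may change from line to line. They may depend on the instance and on parameters already fixed, but not on $\theta$, $t$, $T$ or the policy under consideration. Let $\ell(\theta)=\log(e+\theta)$, and let $\mathcal F_t$ be the history of demands. For a policy and a value of $\theta$, put

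$$d_t=h(q_t,\xi_t)-h_\theta(\xi_t),\qquad D_t=\sum_{j\le t}d_j,\qquad H_t=S_t-D_t .$$

We use the Gibbs variational formula [6]: for bounded $Z$,

$$\log\mathbb E_{\mathbb P'}e^Z=\max_{\mathbb P}\{\mathbb E_{\mathbb P}Z-\mathrm{KL}(\mathbb P\|\mathbb P')\}. \tag{4}$$

Let $\mathcal C_r(Z)=\sup\{\mathbb E_{\mathbb P}Z:\mathbb P\le e^r\mathbb P_0\}$, which is the CVaR of $Z$ at level $1-e^{-r}$. Because $\mathbb P_0$ is atomless, the supremum is attained by conditioning on an upper tail event of probability $e^{-r}$.

For $s<0$ define

$$I(s)=\max_{\theta\ge0}\{\theta s-\Lambda(\theta)\},\qquad I_\theta(s)=I(s)-\theta s+\Lambda(\theta)\ge0 .$$

The maximum is attained at $\theta(s)$, so $I'=\theta(\cdot)$ and $I(s)=\rho_{\theta(s)}$. If $s,s'<0$, $(n+1)s'=ns+h$ and $\hat\theta=\theta(s)$, then

$$
(n+1)I(s')-nI(s)=\hat\theta h-\Lambda(\hat\theta)+B,\qquad B:=(n+1)\big[I(s')-I(s)-\hat\theta(s'-s)\big]\ge0. \tag{5}
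$$

**Lemma 1.** *For all $\theta\ge0$, with $\ell=\ell(\theta)$, the following hold.*

1. *$\max_\xi h_\theta\le C\ell/(1+\theta)$ and $-C\ell\le\Lambda(\theta)\le0$. Also $c_0/(1+\theta)\le-m_\theta\le C\ell/(1+\theta)$ and $c\ell\le1+\rho_\theta\le C\ell$.*
2. *The variable $X_\theta=(1+\theta)(h_\theta-m_\theta)$ satisfies $X_\theta\le C\ell$ and $P_\theta(|X_\theta|>y)\le e^{C\ell-y/2}$. Consequently $\beta(\theta)\to0$ as $\theta\to\infty$.*
3. *If $s<0$ and $|s'-s|\le c_0/(2+2\theta(s))$, then $s'<0$ and $\frac23\le\frac{1+\theta(s')}{1+\theta(s)}\le2$.*
4. *If $\theta(s)\ge2\theta+1$, then $I_\theta(s)\ge c_0/8$. For $\theta$ in a bounded interval, $I_\theta(s)\ge c\min\{1,(\theta(s)-\theta)^2\}$.*

*Proof.* (1) Ordering a robust solution shows $\Lambda\le0$. Let $\theta\ge1$. The ball of radius $1/\theta$ about a maximizer of $h_\theta$ has $P_0$-mass at least $c\theta^{-\dim\Omega}$. Since $h$ is Lipschitz, $\Lambda(\theta)\ge\theta\max h_\theta-C\ell$. Together with $\max h_\theta\ge0$, this gives the first two bounds. For $\theta\le1$ they follow from boundedness.

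Convexity gives $\Lambda(\theta)/\theta\le m_\theta\le0$. Hence $m_\theta\to0$ and $-m_\theta=\int_\theta^\infty\Lambda''\ge c_0/(1+\theta)$. The bounds on $\rho_\theta$ follow from (2) and (A3).

(2) The upper bound follows from part 1. For $\theta\ge1$, the event $X_\theta\le-y$ implies $-\theta h_\theta\ge y/2$. Apply Markov's inequality to $\mathbb E_\theta e^{-\theta h_\theta}=e^{-\Lambda(\theta)}\le e^{C\ell}$. For $\theta\le1$, $X_\theta$ is bounded. Thus $\mathbb E_\theta X_\theta^2\le C\ell^2$, and $\beta(\theta)\le\sigma_\theta^2/(\theta\Lambda'')\le C\ell^2/\theta$.

(3) By part 1, $|s|\ge c_0/(1+\theta(s))$. By (A3), the map $s\mapsto1/(1+\theta(s))$ is $1/c_0$-Lipschitz.

(4) Use $I_\theta(s)\ge\int_\theta^{\theta(s)}(u-\theta)\Lambda''(u)\,du$ and (A3). ■

**Lemma 2.** *Fix $\Theta<\infty$ and let $\theta\in[0,\Theta]$. For $x\in\mathbb X$, put $\Delta=x-x_\theta$ and $d=h(x,\cdot)-h_\theta$. Then $c|\Delta|^2\le\mathbb E_\theta d\le C|\Delta|^2$. Uniformly in $\theta$, as $\Delta\to0$,*

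$$\mathbb E_\theta(d-g_\theta^\top\Delta)^2=o(|\Delta|^2),\qquad \mathbb E_\theta d=\tfrac12\Delta^\top A_\theta\Delta+o(|\Delta|^2). \tag{6}$$

*For any policy, any $t<t'\le T$ and any $\mathbb P$ with $K=\mathrm{KL}(\mathbb P\|\mathbb P_\theta)<\infty$,*

$$-CK\le\mathbb E_{\mathbb P}[D_{t'}-D_t]\le C(G+\sqrt{GK}),\qquad G=\sum_{j=t+1}^{t'}\mathbb E_{\mathbb P}|q_j-x_\theta|^2. \tag{7}$$

*Proof.* Let $\theta_j\to\theta$ and $\Delta_j\to0$. The subdifferential of a convex function is continuous at any point of differentiability. Hence the corresponding ratios $(d-g_{\theta_j}^\top\Delta_j)/|\Delta_j|$ tend to zero almost everywhere. Bounded convergence and compactness give the first part of (6).

For the second part, compare Taylor's formula for $\psi$ with

$$\psi(x,\theta)-\psi(x_\theta,\theta)=\mathbb E_\theta d+\tfrac\theta2\mathrm{Var}_\theta d+O(|\Delta|^3).$$

Convexity and compactness extend the resulting quadratic bounds to $\mathbb X$.

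Let $K_j$ be the divergence from $P_\theta$ of the conditional law of $\xi_j$ under $\mathbb P$, so that $\sum_j\mathbb E_{\mathbb P}K_j=K$. By Pinsker's inequality, the conditional mean of $d_j$ differs from its $P_\theta$-mean by at most $C|q_j-x_\theta|\sqrt{K_j}$. Completing the square gives the lower bound in (7), and Cauchy–Schwarz gives the upper bound. ■

### A.2 Proof of Proposition 1

Assumption (A1) is immediate. Let $P_{x,\theta}$ be proportional to $e^{\theta h(x,\cdot)}P_0$, and put $Q_i=U_i/(U_i+W_i)$. Then

$$\partial_{x_i}\psi(x,\theta)=(U_i+W_i)\big[P_{x,\theta}(\xi_i\le x_i)-Q_i\big].$$

This is negative on the lower face of the box and positive on the upper face, so $x_\theta$ is interior. Continuity of the density makes the expression continuously differentiable. Differentiating shows that $A_\theta$ is diagonal. Its $i$th entry is $U_i+W_i$ times the $i$th marginal density of $P_\theta$ at $x_{\theta,i}$. This proves (A2).

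Let $Z=h_\theta-\theta\chi_\theta^\top J_\theta^{-1}g_\theta$. Since $\theta\Sigma_\theta\preceq J_\theta$, (1) gives $\Lambda''(\theta)\ge\mathrm{Var}_\theta Z$. With the other demands fixed, $Z$ is affine in $\xi_1$ on each side of $x_{\theta,1}$, with slopes $-(W_1+V_1)$ and $U_1-V_1$. At least one slope is nonzero, and that side has $P_\theta$-probability at least $p=\min\{Q_1,1-Q_1\}$.

The conditional density of $\xi_1$ under $P_\theta$ is at most $C(1+\theta)$, because $h$ is Lipschitz and the nominal density is bounded above and below. For small $c$, it follows that $|Z-\mathbb E_\theta Z|\ge c/(1+\theta)$ with probability at least $p/2$. This proves (A3).

The robust order is unique, so Lemma 1(1) gives $x_\theta\to x^{\rm rob}$. If $\beta^*=0$, then $\dot x_\theta\equiv0$, and hence $x^{\rm neut}=x^{\rm rob}$. For independent products, the numerator and denominator in (3) are sums over products. Thus $\beta(\theta)$ is a weighted average of the $\beta_i(\theta)$. ■

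### A.3 Bounds for the Self-Tuning Policy

We first prove a rough bound for all $\theta$, and then a sharp bound for bounded $\theta$. In one-step calculations we write $n=n_t$, $s=s_t$, $\hat\theta=\theta(s)$, $h=h(q_{t+1},\xi_{t+1})$ and $s'=(ns+h)/(n+1)$. The sequence $s_t$ is bounded, so $|s_{t+1}-s_t|\le C/n$.

**Lemma 3.** *Under $\pi^*$, we have $0\le S_t-n_ts_t\le2/n_0$. For all $\theta\ge0$ and all $t$,*

$$\log\mathbb E_\theta e^{\theta D_t}\le\theta+C\ell(\theta)^2\log n_t, \tag{8}$$

$$\log\mathbb E_\theta e^{\theta D_t+n_tI_\theta(s_t)}\le\theta+C\log^3n_t. \tag{9}$$

*Proof.* The constants in the one-step estimates below do not depend on $n_0$. We take $n_0$ large enough for all of these estimates to hold.

Since $s\le-n^{-3}$, Lemma 1(1) gives $\ell(\hat\theta)\le C\log n$. We also have $s'-s\le C\ell(\hat\theta)/((1+\hat\theta)n)$. This follows from Lemma 1(2) if $\vartheta_t>0$, and from boundedness otherwise. By Lemma 1(3), $s'<0$ and $I(s')\le C\log n$. The truncation in Definition 1 therefore lowers $(n+1)s'$ by at most $(n+1)^{-2}$. Summing proves the first claim.

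Let $F_n(y)=ny-ay^2\log n$ and $\Phi_t=\exp F_{n_t}(I(s_t))$, where the constant $a$ is chosen below. For large $n$, $F_{n+1}$ is increasing on $[0,C\log n]$, so truncation can only decrease $\Phi_{t+1}$.

If $\vartheta_t=0$, then $s'\le m_0+C\delta_n$. Hence $I(s')\le C\delta_n^2$ and $\Phi_{t+1}\le n$.

Suppose $\vartheta_t>0$. Then $s'-s=X/((1+\hat\theta)(n+1))$, where $X=X_{\hat\theta}$. Fix a small $\delta\le c_0/2$. The event $X>\delta n$ is impossible, which leaves two cases.

*Case $|X|\le\delta n$.* Lemma 1(3) and (A3) give $B\le C_1X^2/n$. By (5) and the convexity of $I^2$,

$$
\log\frac{\Phi_{t+1}}{\Phi_t}\le\hat\theta h-\Lambda(\hat\theta)-\frac{aI(s)^2}{n+1}+Z,\qquad Z=C_1\min\{X^2/n,\delta|X|\}-\mu X.
$$

Here $\mu=2aI(s)\hat\theta\log(n+1)/((1+\hat\theta)(n+1))\le n^{-1/2}$.

Take $C_1\delta\le1/8$. Then $|Z|\le|X|/4$ everywhere, and $|Z|\le1$ when $|X|\le n^{1/4}$. By Lemma 1(2), the event $|X|>n^{1/4}$ contributes at most $1/n$ to $\mathbb E_{\hat\theta}[Z^2e^{|Z|}]$. Since $\mathbb E_{\hat\theta}X=0$ and $\mathbb E_{\hat\theta}X^4\le C\ell(\hat\theta)^4$,

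$$\mathbb E_{\hat\theta}e^Z\le1+\mathbb E_{\hat\theta}Z+\mathbb E_{\hat\theta}[Z^2e^{|Z|}]\le1+C\ell(\hat\theta)^2/n\le1+C_2(1+I(s)^2)/n .$$

The constant $C_2$ does not depend on $a$. Choose $a=2C_2$. This case then contributes at most $1+C/n$ to $\mathbb E_0[\Phi_{t+1}/\Phi_t\mid\mathcal F_t]$.

*Case $X<-\delta n$.* Here $\hat\theta\ge1$. By Lemma 1(3), $I'\ge(1+\hat\theta)/6$ on $[s-\delta/(2+2\hat\theta),s]$. Hence $I(s')\le I(s)-\delta/12$, and

$$\log(\Phi_{t+1}/\Phi_t)\le-\delta n/12+C\log^3n\le-\delta n/24.$$

Altogether, $\mathbb E_0\Phi_{t+1}\le(1+C/n)\mathbb E_0\Phi_t+n$, and so $\mathbb E_0\Phi_t\le n_t^C$. Because $S_t\le ns_t+1$ and $\Lambda\le0$,

$$\theta S_t-t\Lambda(\theta)+nI_\theta(s_t)\le\theta+\log\Phi_t+aI(s_t)^2\log n .$$

A change of measure and the bound $I(s_t)\le C\log n$ give (9). For (8), it suffices to note that

$$aI(s_t)^2\log n\le nI_\theta(s_t)+C\ell(\theta)^2\log n.$$

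This follows from Lemma 1(1) if $\theta(s_t)\le2\theta+1$, and from Lemma 1(4) otherwise. ■

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $\Theta<\infty$. There are $\alpha,c,C>0$ such that, under $\pi^*$, for all $\theta\in[0,\Theta]$ and all $t$,*

$$\log\mathbb E_\theta\exp\big((\theta+\alpha)D_t+c\,n_tI_\theta(s_t)\big)\le(\theta+\alpha)(\beta^*/2+\varepsilon)\log n_t+C .$$

*Proof.* For $\alpha\in(0,1]$, put

$$b=\beta^*+\varepsilon,\qquad\tau=\theta+\alpha,\qquad\lambda=\frac{\tau b}{1+\tau b},\qquad\Psi_t=e^{\tau D_t+\lambda n_tI_\theta(s_t)} .$$

Note that $\lambda/\tau=b(1-\lambda)$, and that $1-\lambda$ is bounded below uniformly in $\alpha$ and $\theta$. We choose a small $\delta$ first and $\alpha$ afterwards. It suffices to consider large $n$, since finitely many initial steps change only $C$. Let $u=\hat\theta-\theta$ and $v=\vartheta_t-\theta$.

*Case $|u|\le\delta$.* Truncation is inactive. By (5), the increment of $\log\Psi$ is

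$$Z=\tau d+\lambda u(h_\theta-m_\theta+d)-\lambda\big[\Lambda(\hat\theta)-\Lambda(\theta)-um_\theta\big]+\lambda B ,$$

where $d=d_{t+1}$. It satisfies $|Z|\le C\tau(|u|+|v|+1/n)$. Below, $o(1)$ refers to $\delta\to0$ and $n\to\infty$, uniformly in $\theta$ and $\alpha$.

If $s<m_0-C/n$, then $B=0$. Otherwise $s=m_\theta+o(1)$. In either case,

$$\mathbb E_\theta[B\mid\mathcal F_t]\le\frac{1+\theta\beta(\theta)+o(1)}{2n}.$$

Apply $\log\mathbb Ee^Z\le\mathbb EZ+\frac12\mathbb EZ^2+\|Z\|_\infty^3$ and (6), with $\Delta=v\dot x_\theta+o(|v|)$. Use the identities $\dot x^\top J\dot x=-\chi^\top\dot x=\beta\Lambda''$ and $\sigma^2=(1+\theta\beta)\Lambda''$, all evaluated at $\theta$. The result is

$$\frac1\tau\log\mathbb E_\theta[e^Z\mid\mathcal F_t]\le\frac{\Lambda''}2\mathcal Q+C\alpha v^2+\frac b{2n}+o(1)\Big(u^2+v^2+\frac1n\Big), \tag{10}$$

where

$$\mathcal Q=\beta v^2-2\lambda\beta uv+\frac{\lambda^2(1+\theta\beta)-\lambda}{\tau}u^2\le\beta(v-\lambda u)^2-b(1-\lambda)^2u^2 .$$

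There is $\eta>0$, independent of $\delta$ and $\alpha$, such that $|v-u|\le\eta|u|$ implies $\mathcal Q\le-\frac\varepsilon2(1-\lambda)^2u^2$. For small $\delta$ and $\alpha$, this absorbs the quadratic error terms in (10).

If $|v-u|>\eta|u|$, then $\vartheta_t=0$ and $\eta|u|<\hat\theta\le\delta_n$. Hence $v=-\theta$ and $\theta\le C\delta_n$. For small $\alpha$ we then have $\lambda\le1/4$, so $\mathcal Q\le2\beta\theta^2-bu^2/4$.

In both situations, the right side of (10) is at most

$$e_n=\frac{b+\varepsilon/2}{2n}+C\theta^2\mathbf 1\{\theta\le C\delta_n\}.$$

*Case $|u|>\delta$.* For large $n$, $|\theta(s_{t+1})-\theta|\ge\delta/2$. Thus $I_\theta(s_{t+1})\ge c\delta^2$, and

$$\Psi_{t+1}\le e^{\theta D_{t+1}+n_{t+1}I_\theta(s_{t+1})}\,e^{(C\alpha-c\delta^2)n}.$$

The constants here do not depend on $\alpha$. Choose $\alpha$ with $C\alpha\le c\delta^2/2$. By (9), this case contributes at most $Ce^{-cn}$ to $\mathbb E_\theta\Psi_{t+1}$.

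We have shown that $\mathbb E_\theta\Psi_{t+1}\le e^{\tau e_n}\mathbb E_\theta\Psi_t+Ce^{-cn}$. Also,

$$\sum_{n\le n_t}\theta^2\mathbf 1\{\theta\le C\delta_n\}\le C\sqrt{\log n_t}.$$

Iterating, and using $\lambda\ge c\alpha$, proves the proposition. ■

### A.4 Proof of Theorem 1

The pathwise bound follows from Lemma 3 and $s_T<0$. For bounded $Z$, the worst-case expectation over the variation ball of radius $\gamma$ is [15; 20, eq. (3)]

$$\tfrac\gamma2\operatorname{ess\,sup}Z+e^{-r}\mathcal C_r(Z),\qquad e^{-r}=1-\gamma/2, \tag{11}$$

with the second term omitted at $\gamma=2$.

Every policy satisfies $\mathbb E_0e^{\theta S_T}\ge e^{T\Lambda(\theta)}$. Letting $\theta\to\infty$ gives $\operatorname{ess\,sup}S_T\ge0$. Thus $\pi^*$ loses at most $2/n_0$ in the first term of (11).

For the second term, take $\theta=0$. The conditional law attaining $\mathcal C_r(H_T)$ has divergence $r$ from $\mathbb P_0$. By (7), every policy satisfies

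$$e^{-r}\mathcal C_r(S_T)\ge e^{-r}\mathcal C_r(H_T)-Cre^{-r},$$

and $re^{-r}\le1$. On the other hand, $e^{-r}\mathcal C_r(S_T)\le e^{-r}\mathcal C_r(H_T)+\mathbb E_0|D_T|$. It remains to bound $\mathbb E_0|D_T|$ under $\pi^*$.

Put $\Delta_t=q_{t+1}-x_0$. Then $|\Delta_t|^2\le CI(s_t)$, and (9) gives $\|I(s_t)\|_8\le C\log^3n_t/n_t$. By Lemma 2, the predictable part of $S_t-tm_0$ has $L^8$ norm at most $C\log^4n_t$. Its martingale part has bounded increments. Hence $\|s_t-m_0\|_8\le Cn_t^{-1/2}$.

The threshold in Definition 1 gives $|\Delta_t|\le C|s_t-m_0|\mathbf 1\{|s_t-m_0|\ge c\delta_{n_t}\}$. Therefore

$$\mathbb E_0|\Delta_t|^2\le Cn_t^{-4}\delta_{n_t}^{-6}=\frac{C}{n_t(\log n_t)^{3/2}} .$$

These terms are summable. Their sum controls both the mean of the nonnegative predictable part of $D_T$ and the variance of its martingale part. Hence $\mathbb E_0|D_T|\le C$. ■

### A.5 Proof of Theorem 2

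For a policy, write

$$\mathcal E_T(\theta)=\log\mathbb E_0e^{\theta S_T}-T\Lambda(\theta)=\log\mathbb E_\theta e^{\theta D_T}.$$

**Proposition 3.** *Let $\theta^*$ be interior to a compact interval $N\subset(0,\infty)$, and let $\varepsilon>0$. For all large $T$, every policy satisfies*

$$\max_{\theta\in N}\mathcal E_T(\theta)\ge\big(\theta^*\beta(\theta^*)/2-\varepsilon\big)\log T.$$

*Proof.* We may assume $\varepsilon<1$. In this proof only, put $k=\lceil\log^2T\rceil$ and

$$s_t=\frac{km_{\theta^*}+S_t}{k+t},\qquad\hat\theta_t=\theta(s_t),\qquad\Delta_t=q_{t+1}-x_{\hat\theta_t}.$$

Let $\nu$ be the first time at which $|s_t-m_{\theta^*}|>\delta$, or $T$ if that is earlier. For small $\delta$ and large $T$, the values $\hat\theta_t$ with $t\le\nu$ stay a fixed distance inside $N$.

Define $\tilde{\mathbb P}$ by drawing $\xi_{t+1}$, for $t<\nu$, from the law proportional to $e^{\hat\theta_th(q_{t+1},\cdot)}P_0$. Put

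$$\Gamma=\sum_{t<\nu}\big[\hat\theta_t\psi(q_{t+1},\hat\theta_t)-\Lambda(\hat\theta_t)\big]\ge c\sum_{t<\nu}|\Delta_t|^2.$$

The inequality follows from Jensen's inequality and Lemma 2. Summing (5) gives

$$(k+\nu)I(s_\nu)-kI(m_{\theta^*})=\log\frac{d\tilde{\mathbb P}}{d\mathbb P_0}\Big|_{\mathcal F_\nu}+\Gamma+\sum_{t<\nu}B_t .$$

For $\theta\in N$, the quantity $\theta S_\nu-\nu\Lambda(\theta)$ is at least the left side minus $CT(\theta-\hat\theta_\nu)^2$. Also, $e^{\theta S_t-t\Lambda(\theta)}$ is a $\mathbb P_0$-submartingale. Integrating over $N$, changing measure and applying Jensen's inequality gives

$$\max_N\mathcal E_T\ge\tilde{\mathbb E}\Gamma+\tilde{\mathbb E}\sum_{t<\nu}B_t-\tfrac12\log T-C. \tag{12}$$

If $\tilde{\mathbb E}\Gamma\ge(1+\theta^*\beta^*)\log T$, we are done. Otherwise, Cauchy–Schwarz gives

$$\tilde{\mathbb E}\sum_{t<\nu}\frac{|\Delta_t|}{k+t}\le C\sqrt{\log T/k}\to0 .$$

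Under $\tilde{\mathbb P}$, the drift of $s_t$ is at most $C|\Delta_t|/(k+t)$ in absolute value. Its martingale part has variance at most $C/k$. Hence $\tilde{\mathbb P}(\nu<T)\to0$.

For small $\delta$ and $t<\nu$, Taylor's formula gives

$$\tilde{\mathbb E}[B_t\mid\mathcal F_t]\ge\frac{1+\theta^*\beta(\theta^*)-\varepsilon-C|\Delta_t|}{2(k+t+1)}.$$

Substituting into (12) proves the claim. ■

*Proof of Theorem 2.* By Lemma 1(1), every radius has the form $r=T\rho_\theta$. The ball contains $\mathbb P_\theta$, so its optimal value is at least $Tm_\theta$. For $\theta>0$, (4) gives

$$\sup_{\mathrm{KL}(\mathbb P\|\mathbb P_0)\le T\rho_\theta}\mathbb E_{\mathbb P}S_T\le Tm_\theta+\mathcal E_T(\theta)/\theta. \tag{13}$$

The constant order $x_\theta$ has $\mathcal E_T(\theta)=0$. The optimal value is therefore exactly $Tm_\theta$.

*Upper bound.* Fix $\varepsilon$. By (8), there is $\Theta$ such that $\pi^*$ has $\mathcal E_T(\theta)/\theta\le1+\varepsilon\log n_T$ for $\theta>\Theta$. For $0<\theta\le\Theta$, Jensen's inequality and Proposition 2 give

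$$\frac{\mathcal E_T(\theta)}\theta\le\frac{\log\mathbb E_\theta e^{(\theta+\alpha)D_T}}{\theta+\alpha}\le(\beta^*/2+\varepsilon)\log n_T+C .$$

Radius zero is covered by Theorem 1.

*Lower bound.* Let a policy have regret $R$ over $\mathfrak K$. If $\mathrm{KL}(\mathbb P\|\mathbb P_0)=T\rho_{\theta'}$, then convexity of $\Lambda$ gives

$$\theta\mathbb E_{\mathbb P}S_T-\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\theta R+T(\theta m_{\theta'}-\rho_{\theta'})\le\theta R+T\Lambda(\theta).$$

By (4), $\mathcal E_T(\theta)\le\theta R$ for every $\theta$. Apply Proposition 3, shrink $N$ to $\theta^*$, and take the supremum over $\theta^*>0$. ■

### A.6 Proof of Theorem 3

Kusuoka's theorem [17; 8] states that, on an atomless space, the worst-case expectation over a law-invariant set is a supremum of mixtures of CVaRs. Conversely, each CVaR arises from a set in $\mathfrak L$. Put $\mathcal C_r^*=\inf_\pi\mathcal C_r(S_T)$. Since CVaR is continuous in its level,

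$$R_T(\pi;\mathfrak L)=\sup_{r>0}\{\mathcal C_r(S_T^\pi)-\mathcal C_r^*\}. \tag{14}$$

Throughout this section, $r=T\rho_\theta$ with $\theta>0$, and $T$ is large.

#### A.6.1 Tail Events and Terminal Targets

Let $Y=\theta(Tm_\theta-H_T)$. If $\mathbb P_0(E)=e^{-r}$, then $\mathbb P=\mathbb P_0(\cdot\mid E)$ has density $\mathbf 1_Ee^Y$ with respect to $\mathbb P_\theta$. Writing $K=\mathrm{KL}(\mathbb P\|\mathbb P_\theta)$, we obtain

$$K=\mathbb E_{\mathbb P}Y,\qquad\mathbb E_{\mathbb P}H_T=Tm_\theta-K/\theta,\qquad\mathbb P(Y<-y)\le e^{-y}. \tag{15}$$

Let $\mathbb P^H$ be such a law attaining $\mathcal C_r(H_T)$, and let $K_0$ be its divergence. Then $K\ge K_0$ for every such $E$.

**Lemma 4.** *Fix $\Theta$ and let $0<\theta\le\Theta$.*

1. *$K_0\le\log(1+\theta\sqrt T)+C$, and $\mathbb E_{\mathbb P^H}Y^2\le C\log^2T$.*
2. *Let $\mathbb P$ be as above and $0\le T_1<T$. Let $K_1$ be its divergence from $\mathbb P_\theta$ on $\mathcal F_{T_1}$. Then*
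$$K-K_1\ge\log(1+\theta\sqrt{T-T_1})-\log(K+2)-C.$$

*Proof.* (1) Under $\mathbb P_\theta$, $Y$ is centered with standard deviation $\varsigma=\theta\sigma_\theta\sqrt T$. If $\varsigma$ is bounded by a constant, Hoeffding's lemma gives $\mathbb E_\theta[(|Y|+Y^2)e^Y]\le C$, which suffices.

For large $\varsigma$, the Berry–Esseen theorem gives a constant $a$ such that

$$\mathbb P_\theta(1+\log\varsigma\le Y\le1+a+\log\varsigma)\ge1/\varsigma .$$

The event defining $\mathbb P^H$ is a lower tail event of $Y$. It cannot contain the displayed event, since the total mass of $\mathbb P^H$ would then be at least $e$. Hence $Y\le1+a+\log\varsigma$ almost surely under $\mathbb P^H$. Both claims now follow from (15).

(2) Let $\mathbb P'$ agree with $\mathbb P$ up to time $T_1$ and use independent $P_\theta$ draws afterwards. Then $\mathrm{KL}(\mathbb P\|\mathbb P')=K-K_1$. By the Berry–Esseen theorem, conditionally on $\mathcal F_{T_1}$, the probability that $Y$ lies in any given unit interval is at most $C/(\theta\sqrt{T-T_1})$. Hence

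$$\mathbb E_{\mathbb P'}e^{-|Y|/(K+2)}\le\min\Big\{1,\frac{C(K+2)}{\theta\sqrt{T-T_1}}\Big\}.$$

By (15), $\mathbb E_{\mathbb P}|Y|\le K+2$. Apply (4) to $-|Y|/(K+2)$. ■

We use the next lemma both to bound and to attain the benefit of knowing the CVaR level. Let $\theta$ range over a compact set. Let $\tau$ and $\omega>0$ be continuous functions of $\theta$. Fix $\delta>0$ and $\iota\in\{0,1\}$. For a policy and an integer $L$, define

$$\varphi(y)=\max_{|u|\le\delta}\{uy-\omega u^2/2\},\qquad z_t=h_\theta(\xi_t)-m_\theta+\iota d_t,$$

$$y_t=-\sum_{j\le t}z_j,\qquad N_t=L+T-t,\qquad u_t=\varphi'(y_t/N_t).$$

**Lemma 5.** *Suppose that, for some fixed $c_1>0$ and all $t<T$,*

$$\log\mathbb E_\theta[e^{\tau d_{t+1}+u_tz_{t+1}}\mid\mathcal F_t]\le\tfrac\omega2u_t^2-c_1\big(u_t^2+|q_{t+1}-x_\theta|^2\big). \tag{16}$$

*Fix $\eta\in(0,1)$ and put $\kappa=(1-\eta)\sigma_\theta^2/(2\omega)$. For all $L$ above a threshold independent of $\theta$, $T$ and the policy,*

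$$\mathbb E_\theta e^{\tau D_T-L\varphi(y_T/L)}\le C(1+T/L)^{-\kappa}.$$

*Proof.* Drop the time indices. The increment of $\tau D_t-N_t\varphi(y_t/N_t)$ is at most $\tau d+uz-\omega u^2/2$, as one sees by retaining $u$ in the next maximization. If $|u|\le\delta/2$ and $L$ is large, both maximizations are unconstrained, and the increment equals

$$\tau d+uz-\frac\omega2u^2-\frac{(z-\omega u)^2}{2\omega(N-1)} .$$

As $|u|+|q-x_\theta|\to0$, the variable $z-\omega u$ tends uniformly to $h_\theta-m_\theta$, and the first three terms tend uniformly to zero. By (16), the conditional exponential moment of the increment is therefore at most $e^{-\kappa/N}$ whenever $|u|+|q-x_\theta|$ is below a small constant. Otherwise (16) bounds that moment by $e^{-c}$, which is at most $e^{-\kappa/N}$ for large $L$. Multiply these bounds and use $y_0=0$. ■

#### A.6.2 Four Estimates for CVaR

**Proposition 4.** *Fix $\varepsilon>0$. The following hold for all large $T$, uniformly over the stated ranges of $\theta$.*

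*(a) For any fixed $\Theta$ and $0<\theta\le\Theta$,*
$$\mathcal C_r(S_T^{\pi^*})\le\mathcal C_r(H_T)+(\beta^*/2+\varepsilon)\log T.$$

*(b) There is $\theta_0>0$ such that, for $0<\theta\le\theta_0$,*
$$\mathcal C_r^*\ge\mathcal C_r(H_T)-(\beta^*/2+\varepsilon)\log T.$$

*(c) For any fixed $\theta_0>0$ and all $\theta\ge\theta_0$,*
$$\mathcal C_r^*\ge Tm_\theta-\Big(\frac1{2\theta}+\frac{\beta(\theta)}2+\varepsilon\Big)\log T.$$

*(d) For $\theta$ in any fixed compact subset of $(0,\infty)$,*
$$\mathcal C_r^*\le Tm_\theta-\Big(\frac1{2\theta}+\frac{\beta(\theta)}2-\varepsilon\Big)\log T.$$

*Proof of (a).* Let $\mathbb P$ be a conditional law attaining $\mathcal C_r(S_T^{\pi^*})$. Put $T_1=T-\lceil T/\log T\rceil$ and $z=K-K_0\ge0$. By (15),

$$\mathcal C_r(S_T^{\pi^*})-\mathcal C_r(H_T)=-z/\theta+\mathbb E_{\mathbb P}D_T .$$

Lemma 4 gives $K_1\le z+\log(K+2)+C\log\log T$. Proposition 2, applied with $\varepsilon/2$, and (4) give

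$$\mathbb E_{\mathbb P}D_{T_1}\le\frac{K_1}{\theta+\alpha}+\frac{\beta^*+\varepsilon}2\log T+C .$$

The same two results and the lower bound in (7) give $n_t\mathbb E_{\mathbb P}I_\theta(s_t)\le C(K+\log T)$. By Lemma 1(4), $|q_{t+1}-x_\theta|^2\le C(I_\theta(s_t)+\delta_{n_t}^2)$. For the periods after $T_1$, the quantity $G$ in (7) is therefore at most $C(K+\log T)/\log T$. Hence

$$\mathbb E_{\mathbb P}[D_T-D_{T_1}]\le C(K+\log T)/\sqrt{\log T}.$$

Now use $K_0\le C\log T$ and $1/\theta-1/(\theta+\alpha)\ge c$. The difference of the two CVaRs is at most

$$\frac{\beta^*+\varepsilon}2\log T-cz+C\log(z+2)+\frac{Cz}{\sqrt{\log T}}+C\sqrt{\log T}.$$

For large $T$, the sum of the terms involving $z$ is bounded above. This proves (a).

*Proof of (b).* Put $b=\beta^*+\varepsilon$. We apply Lemma 5 to an arbitrary policy, with $\iota=0$, $\tau=-\alpha$ and $\omega=(1+\alpha b)\sigma_\theta^2$, for a small $\alpha>0$. By (6),

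$$
\log\mathbb E_\theta e^{-\alpha d+u(h_\theta-m_\theta)}-\frac\omega2u^2=-\frac\alpha2\Big[\Delta^\top(A_\theta-\alpha\Sigma_\theta)\Delta+2u\chi_\theta^\top\Delta+b\sigma_\theta^2u^2\Big]+o(u^2+|\Delta|^2).
$$

At $\theta=\alpha=0$, the bracket is positive definite, because $\chi_0^\top A_0^{-1}\chi_0=\beta(0)\sigma_0^2<b\sigma_0^2$. Fix $\theta_0\le1$ and $\alpha<1/b$ small enough that it remains uniformly positive definite for $\theta\le\theta_0$. This gives (16) for small $u$ and $\Delta$.

When $|\Delta|$ is bounded away from zero, Hoeffding's lemma and Lemma 2 bound the left side by $-c\alpha|\Delta|^2+C\delta$, provided $\alpha$ was chosen small enough. A sufficiently small $\delta$ therefore gives (16) for every policy.

Choose $\eta=\alpha^2b^2$, so that $2\kappa=1-\alpha b$, and take $L=\lceil\theta^{-2}\log^2T\rceil$. Since $y_T=Y/\theta$ and $\varphi(y)\le y^2/(2\omega)$, Lemma 4(1) gives $\mathbb E_{\mathbb P^H}[L\varphi(y_T/L)]\le C$. Lemma 5 and (4) now yield

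$$-\alpha\mathbb E_{\mathbb P^H}D_T\le K_0-\kappa\log(1+T/L)+C\le\alpha b\log(1+\theta\sqrt T)+C\log\log T .$$

Since $\mathcal C_r(S_T)\ge\mathcal C_r(H_T)+\mathbb E_{\mathbb P^H}D_T$, this proves (b).

*Proof of (c).* Define $w(\rho_\theta)=m_\theta$ and $\upsilon(\rho_\theta)=\theta^2\sigma_\theta^2$. By (1) and (2), at the point $\rho_\theta$,

$$w'=1/\theta,\qquad w''=-1/(\theta^3\Lambda''),\qquad|w''|\,\upsilon=1/\theta+\beta(\theta).$$

Write $\rho=\rho_\theta$. Let $\bar w$ and $\bar\upsilon$ be the maxima of $|w''|$ and $\upsilon$ on the window $[(1-\delta)\rho,(1+\delta)\rho]$. We can choose $\delta\le1/2$ so that

$$\bar w\bar\upsilon\le1/\theta+\beta(\theta)+\varepsilon\qquad\text{for all }\theta\ge\theta_0.$$

For large $\theta$, this holds because Lemma 1 and (A3) give $\bar w\le Ce^{-c\rho}$ and $\bar\upsilon\le C\rho^2$. On the remaining compact range, it holds by continuity.

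We construct an unfavorable law, indexing periods by the number $n$ that remain. Fix a large constant $\bar n$ and start from $\varrho_T=\rho$. If $n>\bar n$ and $\varrho_n$ lies in the window, draw demand from $P_{\theta'}$, where $\rho_{\theta'}=\varrho_n$, and set

$$\varrho_{n-1}=\varrho_n-\frac{\theta'(h_{\theta'}-m_{\theta'})}{n-1}.$$

Otherwise, draw from $P_0$ and leave $\varrho$ unchanged.

A step of the first kind has log-likelihood ratio $n\varrho_n-(n-1)\varrho_{n-1}$, and these steps form an initial segment. Lemma 1 gives $\theta'(h_{\theta'}-m_{\theta'})\le C\rho$, so $\varrho$ stays nonnegative if $\bar n$ is large. The total log-likelihood ratio is thus at most $T\rho=r$, and the law is feasible for $\mathcal C_r$.

Under this law, $\varrho$ is a martingale. Orthogonality of its increments, Lemma 1(2) and Burkholder's inequality give

$$\mathbb E(\varrho_n-\rho)^2\le\bar\upsilon/(n-1),\qquad\mathbb E(\varrho_n/\rho-1)^4\le C/n^2 .$$

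For $n>\bar n$, every order has conditional expected cost at least

$$w(\rho)+w'(\rho)(\varrho_n-\rho)-\tfrac12\bar w(\varrho_n-\rho)^2-C(\varrho_n/\rho-1)^4 .$$

Inside the window, the cost is at least $w(\varrho_n)$, and Taylor's formula applies. Outside the window, the cost is at least $m_0$, and the quartic term suffices because concavity gives $\rho w'(\rho)\le w(\rho)-m_0\le|m_0|$. Taking expectations and summing gives $\mathbb ES_T\ge Tm_\theta-\frac12\bar w\bar\upsilon\log T-C$. This proves (c).

*Proof of (d).* In Lemma 5, take $\iota=1$, $\tau=\theta$ and $\omega=(1+\eta)\Lambda''(\theta)$. Use the policy $q_{t+1}=x_{\theta+u_t}$, with $\delta<\theta/2$. The left side of (16) equals

$$\Lambda(\theta+u_t)-\Lambda(\theta)-u_tm_\theta,$$

and $|q_{t+1}-x_\theta|\le C|u_t|$. Hence (16) holds for small $\delta$.

Keep $L$ constant. Put $Z=S_T-Tm_\theta=-y_T$ and $Z'=\theta Z-\delta|Z|$. Since $\varphi(y)\le\delta|y|$, Lemma 5 and a change of measure give

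$$e^r\mathbb E_0e^{Z'}\le CT^{-\kappa},\qquad\kappa=\frac{1-\eta}{1+\eta}\cdot\frac{1+\theta\beta(\theta)}2 .$$

Thus $\mathbb E_{\mathbb P}e^{Z'}\le CT^{-\kappa}$ whenever $\mathbb P\le e^r\mathbb P_0$. Pointwise, $Z\le Z'/(\theta+\delta)+Ce^{Z'}$. Jensen's inequality now gives

$$\mathbb E_{\mathbb P}Z\le-\frac{\kappa}{\theta+\delta}\log T+C.$$

Taking $\eta$ and $\delta$ small proves (d). ■

#### A.6.3 Completion of the Proof

*Upper bound.* Fix $\varepsilon$, and take $\theta_0$ from Proposition 4(b). Choose $\Theta\ge\theta_0$ such that, for $\theta>\Theta$, we have $1/\theta+\beta(\theta)\le\varepsilon$ and, by (8), $\mathcal E_T(\theta)/\theta\le1+\varepsilon\log n_T$ under $\pi^*$. We bound the difference in (14) on three ranges.

- For $\theta\le\theta_0$, parts (a) and (b) give $(\beta^*+2\varepsilon)\log T$.
- For $\theta_0\le\theta\le\Theta$, (15) and Lemma 4 with $T_1=0$ give $\mathcal C_r(H_T)\le Tm_\theta-\frac1{2\theta}\log T+C\log\log T$. Parts (a) and (c) then give $(\beta^*+3\varepsilon)\log T$.
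- For $\theta>\Theta$, the set defining $\mathcal C_r$ lies in the Kullback–Leibler ball of radius $r$. Hence (13) and part (c) give $3\varepsilon\log T$.

Thus $\limsup_TR_T(\pi^*;\mathfrak L)/\log T\le\beta^*$.

*Lower bound.* Let a policy have regret $R$ over $\mathfrak L$. We may assume $R\le(\beta^*+1)\log T$. Fix $\theta^*>0$ and $\varepsilon>0$, and put

$$a=R-\Big(\frac1{2\theta^*}+\frac{\beta(\theta^*)}2-\varepsilon\Big)\log T .$$

For small $\delta$, Proposition 4(d) gives $\mathcal C_{T\rho_\theta}(S_T)\le Tm_\theta+a$ whenever $|\theta-\theta^*|\le2\delta$. For every $\theta$, comparison with a constant order gives $\mathcal C_{T\rho_\theta}(S_T)\le Tm_\theta+R$. Since $\mathbb P_0(Z>\mathcal C_r(Z))\le e^{-r}$,

$$\mathbb P_0(S_T>Ts+a)\le e^{-TI(s)}\quad\text{for } s\in[m_{\theta^*-2\delta},m_{\theta^*+2\delta}],$$

$$\mathbb P_0(S_T>Ts+R)\le e^{-TI(s)}\quad\text{for all }s<0 .$$

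In particular, $S_T\le R$ almost surely.

Let $|\theta-\theta^*|\le\delta$, and write $\mathbb E_0e^{\theta S_T}=\int\theta e^{\theta y}\mathbb P_0(S_T>y)\,dy$. The range covered by the first tail bound contributes at most

$$\theta Te^{\theta a+T\Lambda(\theta)}\int_{m_{\theta^*-2\delta}}^{m_{\theta^*+2\delta}}e^{-TI_\theta(s)}ds\le C\sqrt T\,e^{\theta a+T\Lambda(\theta)} .$$

On the remaining range, put $y=Ts+R$. Since $R-a=O(\log T)$, we have $I_\theta(s)\ge c(1+|s|)$ there. This range contributes at most $Ce^{T\Lambda(\theta)+\theta R-cT}$, which is negligible by comparison. Therefore

$$\mathcal E_T(\theta)\le\tfrac12\log T+\theta a+C\qquad\text{for }|\theta-\theta^*|\le\delta .$$

Compare this with Proposition 3 for $N=[\theta^*-\delta,\theta^*+\delta]$. We obtain

$$\theta^*a+\delta|a|\ge\Big(\frac{\theta^*\beta(\theta^*)-1}2-\varepsilon\Big)\log T-C .$$

The ratio $|a|/\log T$ is bounded independently of $\delta$. Substitute the definition of $a$, let $T\to\infty$, and then let $\delta,\varepsilon\to0$. This gives $\liminf_TR_T(\mathfrak L)/\log T\ge\beta(\theta^*)$. Taking the supremum over $\theta^*>0$ completes the proof. ■

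### A.7 Proof of Corollary 1

The map $s\mapsto x_{\theta(s)}$ is continuous, is constant for $s\le m_0$, and tends to $x^{\rm rob}$ as $s\uparrow0$. It is therefore uniformly continuous. We have $|s_{t+1}-s_t|\le C/n_0$, and thresholding changes an order by at most $C\delta_{n_0}$. For large $n_0$, consecutive levels of $\pi^*$ thus differ by less than $\min_i\underline\xi_i$, so $\pi^*$ is feasible.

Restricting the policies can only raise the benchmarks, so the upper bounds persist. The lower bounds use only two kinds of benchmark policy. Constant orders are feasible. The policy in Proposition 4(d) stays within $C\delta$ of $x_\theta$, so it is feasible for small $\delta$. The lower bounds therefore persist as well. ■
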